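# Mean Field Correlated Imitation Learning with Unobserved Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Adaptive Mean Field Correlated Equilibrium (AMFCE), a mediator coordinates a population through signals that no agent sees. Yet the existing imitation learning method for AMFCE needs these signals in its demonstrations. We remove them and ask how many agents must be watched in the same episode to recover an equilibrium of the unknown reward. With $m\ge2$ signal values and pairwise interactions, the answer is exactly $\max\{m,3\}$, although identifying the mediator takes $2m-1$ agents. Quadratic rewards raise the answer to $2m-1$. Below the threshold, the optimal equilibrium gap with $k$ agents is $\Theta(k^{-2})$, the square of the optimal error for estimating the mediator. The constant is polynomial in the horizon for pairwise interactions. It is necessarily exponential for smooth population-dependent dynamics, even with unlimited episodes.

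## 1 Introduction

Imitation Learning (IL) in a Mean Field Game (MFG) seeks an equilibrium from demonstrations, without access to the reward. Zhao et al. [1] extended this problem to populations that follow a mediator, such as drivers who follow a routing service. In their AMFCE concept, the mediator draws a fresh signal at each step and sends every agent a private recommendation. Obedience must be optimal at every population distribution that earlier signals can produce.

The signal is hidden from the agents, but the algorithm of [1] reads it from the demonstrations. An outside observer would seldom have it. Traffic records show what several drivers did on the same day, and do not show the internal state of the routing service. The signal then appears only through correlations between agents. This suggests a question: *how many agents must be watched together to imitate an AMFCE?*

One approach is to estimate the mediator as a mixture model. This takes $2m-1$ agents when the signal has $m$ values [9]. With $k$ agents and unrestricted $m$, it leaves a Wasserstein error of order $1/k$ [11]. Both bounds are optimal for estimation. We show that imitation can beat both, because a suitable average of the expert's decision rules can preserve incentives even when the rules cannot be recovered.

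The paper makes three contributions.

- **Exact thresholds.** For pairwise games, $\max\{m,3\}$ agents are necessary and sufficient to output an exact AMFCE, at every horizon. For general games the threshold is $2m-1$. Between the two, an exact learner sometimes must output a profile that does not fit the data.
- **The optimal rate.** For any number of signals, an explicit learner has gap $O(k^{-2})$ in pairwise games, with a constant polynomial in the size and horizon of the game. A matching lower bound holds for every $k$ below the threshold.
- **The role of the horizon.** With smooth population-dependent dynamics, horizon $T$ and unrestricted $m$, a small exploitability $\varepsilon$ takes $2^{\Theta(T)}/\sqrt\varepsilon$ agents.

**Table 1.** What can be learned from $k$ agents per episode. Rates are for fixed state and action bounds and large $k$.

| Goal | Agents for an exact solution | Optimal error, $m$ unrestricted |
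|---|---|---|
| Estimate the mediator [9, 11] | $2m-1$ | $\Theta(k^{-1})$ |
| AMFCE, pairwise games (this paper) | $\max\{m,3\}$ | $\Theta(k^{-2})$, polynomial in $T$ |
| AMFCE, smooth games (this paper) | $2m-1$ | $2^{\Theta(T)}k^{-2}$ |

## 2 Related work

**Imitation of equilibria.** Waugh et al. [2] studied predictions that inherit the rationality of demonstrated play for all utilities in a class. Tang et al. [3] extended the regret viewpoint to Markov games. Both observe the actions of all players. Ramponi et al. [4] bounded the exploitability of imitation in MFGs, and Lambrecht and Laurière [5] added common noise. These bounds are in terms of a cloning or adversarial error, and do not say what a fixed number of watched agents allows. In offline reinforcement learning for MFGs, Makkar et al. [6] obtain a Nash gap with a $k^{-1/2}$ term from $k$ sampled agents. Earlier mean field correlated equilibria [7, 8] draw the signal once, before play.

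**Mixtures from grouped samples.** Vandermeulen and Scott [9] proved that groups of $2m-1$ samples are necessary and sufficient to identify $m$ components. Vandermeulen and Saitenmacher [10] showed that $m$ samples suffice when every three components are linearly independent. Our threshold needs no such condition and covers the cases where identification fails. Tian et al. [11] established the $1/k$ Wasserstein rate.

**Tools.** Lemma A.1 is a known Cayley–Bacharach statement [12], and related facts are used in tensor decomposition [13]. Lemma A.3 discretizes the Jackson kernel, which also gives quadratic rates in polynomial optimization [14]. Gauss quadrature and moment-matching lower bounds are classical. We include proofs of the forms we need.

## 3 Preliminaries

### 3.1 Adaptive mean field correlated equilibrium

Time runs over $t=0,\dots,T$, with $T\ge1$. The state sets $\mathcal S_t$ and action sets $\mathcal A_t$ are finite. Put $S=\max_t|\mathcal S_t|$ and $A=\max_{t<T}|\mathcal A_t|$. A game has an initial distribution $\mu_0$, kernels $P_t(s'|s,a,\mu)$ and rewards $r_t(s,a,\mu)$, where $\mu$ is the population's state distribution. Any discount is absorbed in $r_t$.

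A *decision rule* is a table $x=(x(a|s))$ in $\mathcal X_t=\mathcal P(\mathcal A_t)^{\mathcal S_t}$. The mediator of [1] draws independent signals $z_t\sim\rho_t$ and recommends actions according to $x_t=\pi_t(\cdot|\cdot,z_t)$. Only the law $\nu_t$ of $x_t$ matters. We therefore define a *profile* as a sequence $\nu=(\nu_t)$ of finitely supported laws on the sets $\mathcal X_t$. It has *$m$ signals* if each $\nu_t$ has at most $m$ atoms.

The population evolves by
$$\mu_{t+1}=\Phi_t(\mu_t,x_t)=\sum_{s,a}\mu_t(s)x_t(a|s)P_t(\cdot|s,a,\mu_t).$$
Let $\mathcal M_t(\nu)$ be the set of values that $\mu_t$ takes with positive probability. With $Q_T=r_T$, define
$$V_t(s,\mu)=\mathbb E_{x\sim\nu_t}\sum_a x(a|s)Q_t(s,a,\mu,x),$$
$$Q_t(s,a,\mu,x)=r_t(s,a,\mu)+\sum_{s'}P_t(s'|s,a,\mu)V_{t+1}(s',\Phi_t(\mu,x)).$$
The gain from a swap function $u:\mathcal A_t\to\mathcal A_t$ is
$$\Delta_t(s,\mu,u)=\mathbb E_{x\sim\nu_t}\sum_a x(a|s)\big[Q_t(s,u(a),\mu,x)-Q_t(s,a,\mu,x)\big].$$

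**Definition 3.1 (AMFCE [1]).** Let $\mathrm{Gap}(\nu)$ be the maximum of $\Delta_t(s,\mu,u)$ over $t,s,u$ and $\mu\in\mathcal M_t(\nu)$. The profile $\nu$ is an AMFCE if $\mathrm{Gap}(\nu)=0$.

The *exploitability* $\mathcal E(\nu)$ is the largest gain in expected return available to one agent. At time $t$ this agent may use its own history, its current recommendation and $\mu_0,\dots,\mu_t$.

**Lemma 3.2.** Let $\Psi(\nu)=\sum_t\mathbb E\max_{s,u}\Delta_t(s,\mu_t,u)$. Then $\mathcal E(\nu)\le\Psi(\nu)\le(T+1)\mathrm{Gap}(\nu)$.

See Appendix A.1 for the proof.

### 3.2 Classes of games

**Definition 3.3.** A game is *pairwise* if $P_t$ does not depend on $\mu$ and
$$r_t(s,a,\mu)=\sum_{s'}R_t(s,a,s')\mu(s'),\qquad |R_t|\le1.$$
It is *$L$-smooth* if rewards and transition probabilities are $C^2$ in $\mu$, with all partial derivatives of order $0$, $1$ and $2$ bounded by $L$ on the simplex.

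The traffic example, Sequential Squeeze and Rock-Paper-Scissors in [1] are pairwise after rescaling. The Flock reward is quadratic.

## 4 Problem formulation

This section defines the data, illustrates the difficulty, and gives a condition under which one profile inherits the incentives of another.

### 4.1 Demonstrations without signals

The expert $\nu$ is an AMFCE of an unknown reward. In a *$k$-agent episode*, the rules $x_0,\dots,x_T$ are drawn once. Then $k$ obedient agents move independently given these rules. Only their states and actions are recorded. The learner may know $m$, $\mu_0$ and $P$.

Definition 3.1 constrains every state, so we require that every state can be seen.

**Assumption 4.1.** For each $t$, some $\mu\in\mathcal M_t(\nu)$ has full support.

All experts below satisfy this assumption, including those in the lower bounds. If signals were recorded, it would make one agent per episode enough to identify the expert.

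**Lemma 4.2.** The law of a $k$-agent episode determines the moments of degree at most $k$ of each $\nu_t$. If $P$ does not depend on $\mu$, these moments also determine the episode law.

See Appendix A.2 for the proof.

To isolate the role of $k$, we first give the learner the episode law. *Exact imitation* is possible in a class of games if some learner outputs an AMFCE of the true game, for every game in the class and every $m$-signal expert. A family of instances *forces exploitability $c$* if every learner has expected exploitability at least $c$ on one of them. This includes randomized learners with any number of episodes.

### 4.2 Difference between fitting the data and recovering an equilibrium

Returns in a pairwise game depend only on the joint behavior of two agents, so one might expect $k=2$ to suffice. Adaptivity prevents this.

**Example 4.3 (Polygon).** Let $T=1$ and $m\ge3$. Agents start uniformly in a state $i\in\{1,2\}$, choose $a=\pm1$ and move to $(i,a)$. A rule at time $0$ is a point $v\in[-1,1]^2$, with $x(a|i)=(1+av_i)/2$. The next population reveals it:
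$$v_i=2\mu_1(i,1)-2\mu_1(i,-1).$$
Let $n_j$ be the unit vector at angle $1+\pi j/m$, for $0\le j<2m$. The offset of one radian ensures Assumption 4.1. For $e\in\{0,1\}$, expert $\nu^e$ draws $v$ uniformly from the $m$-gon $\{n_j:j\equiv e \pmod 2\}$.

At time $1$, both experts recommend a default action. Under reward $r^e$ the default pays $0$, and $m$ other actions pay
$$\langle n_j,v\rangle-\cos(\pi/m),\qquad j\not\equiv e\pmod 2. \tag{1}$$
There is no reward at time $0$. The game is pairwise after division by $3$. The payoffs (1) are nonpositive on polygon $e$, so $\nu^e$ is an AMFCE for $r^e$.

A regular $m$-gon averages trigonometric polynomials of degree below $m$ exactly. By Lemma 4.2, the two experts have the same episode law whenever $k<m$. Yet $\nu^1$ is not an AMFCE for $r^0$: an agent who sees $\mu_1$ earns $1-\cos(\pi/m)$.

No fixed action sequence is profitable against $\nu^1$ under $r^0$, since $\mathbb Ev=0$. So the correlated imitation gap of [1], which tests fixed action sequences, can be nonpositive at a profile that is not an AMFCE. The equivalence stated there holds in one direction only, and we work with Definition 3.1 directly.

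### 4.3 Properties of pairwise games

Write $B_t(a,a'|s,s')=\mathbb E_{x\sim\nu_t}[x(a|s)x(a'|s')]$, and $\hat B_t$ for the same quantity under $\hat\nu$.

**Proposition 4.4.** Let $\nu$ be an AMFCE of a pairwise game. Suppose that $\hat\nu_T$ and $\nu_T$ have the same mean, and that for each $t<T$:

1. every atom of $\hat\nu_t$ lies in the convex hull of the atoms of $\nu_t$;
2. $\|\hat B_t(\cdot,\cdot|s,s')-B_t(\cdot,\cdot|s,s')\|_1\le\beta$ for all $s,s'$.

Then $\mathrm{Gap}(\hat\nu)\le4T^2\beta$, and the expected returns of the two profiles differ by at most $2T^2\beta$.

See Appendix A.3 for the proof. The learner's task is thus to match second moments while staying inside a convex hull that it does not know.

## 5 Imitation learning without signals

Our first learner uses the fact that, once $k\ge m$, all ambiguity about $\nu_t$ lies on one line (Lemma A.2). On a line, Gauss quadrature meets both conditions of Proposition 4.4 exactly.

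**Algorithm 1 (exact learner, $k\ge\max\{m,3\}$).** For each $t$:

1. Let $\mathcal N_t$ be the set of laws on $\mathcal X_t$ with at most $m$ atoms and the observed moments. If it has one member, output that member.
2. Otherwise, take any member and the line $\Lambda$ outside which all members coincide.
3. Keep the member's part outside $\Lambda$. Replace its part on $\Lambda$ by the two-point measure with the same moments of degree $0,\dots,3$.

**Theorem 5.1.** Let $m\ge2$.

1. In pairwise games, exact imitation is possible if and only if $k\ge\max\{m,3\}$. Algorithm 1 then returns an AMFCE with $m$ signals and the expert's expected return.
2. In general games, exact imitation is possible if and only if $k\ge2m-1$. Necessity holds already for $T=1$, population-independent dynamics and quadratic rewards.

See Appendices A.4 and A.6 for the proof. Algorithm 1 need not reproduce the demonstrations, and this cannot be avoided.

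**Proposition 5.2.** Let $k$ be even, with $2\le k\le2m-2$. No learner whose output has the expert's $k$-agent episode law achieves exact imitation in pairwise games.

See Appendix A.6 for the proof. For $m\ge3$ and $k=2m-2$, exact imitation is therefore possible, but it fails for every method that fits the episode law perfectly.

Our second learner works for every $k$ and does not need $m$. It passes the hidden rule through a random channel with polynomial probabilities, and outputs the law of the posterior mean. This law can be computed from moments.

**Algorithm 2 (coarsening learner).** At time $T$, output the mean rule. For each $t<T$:

1. View $\mathcal X_t$ as a subset of $[0,1]^d$, with $d=|\mathcal S_t||\mathcal A_t|$. Put $N=\lfloor(k-1)/d\rfloor$.
2. Take the polynomials $p_0,\dots,p_{N+1}$ of Lemma A.3. For $y\in\{0,\dots,N+1\}^d$, put $p_y(x)=\prod_{i=1}^d p_{y_i}(x_i)$.
3. Compute $w_y=\mathbb E_{\nu_t}p_y(x)$. When $w_y>0$, compute $\hat x_y=\mathbb E_{\nu_t}[x\,p_y(x)]/w_y$.
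4. Output $\hat\nu_t=\sum_yw_y\delta_{\hat x_y}$.

Step 3 uses only moments of degree at most $dN+1\le k$.

**Theorem 5.3.**

1. In every pairwise game and for every number of signals, Algorithm 2 satisfies
$$\mathrm{Gap}(\hat\nu)\le\frac{10\,T^2S^2A^4}{k^2}.$$
2. Let $m\ge2$ and $k<\max\{m,3\}$. Pairwise games with $T=1$, $S=4$, $A=2$ and $m$-signal experts force exploitability $1/(39(k+1)^2)$.

By Lemma 3.2, the optimal gap and the optimal exploitability are both $\Theta(k^{-2})$ up to the threshold, where they drop to zero. The hard games have at most $k+2$ terminal actions, and the upper bound does not depend on that number.

When transitions depend on the population, the rate in $k$ survives but the dependence on $T$ changes.

**Theorem 5.4.**

1. In every $L$-smooth game, Algorithm 2 satisfies $\mathcal E(\hat\nu)\le C^T/k^2$, where $C$ depends only on $S,A,L$.
2. There is an absolute constant $L$ with the following property. For all $T\ge3$ and $k\ge1$, the $L$-smooth games with $S=8$, $A=6$ and $(3k+4)$-signal experts force exploitability
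$$\frac1{24}\min\Big\{1,\frac{2^T}{(k+1)^2}\Big\}.$$

See Appendices A.5 and A.6 for the proofs of both theorems. Guarantees polynomial in the horizon, which are a main goal of [1, 4], thus have no analogue in $k$ once the signals are hidden.

Finally, we return to finite data.

**Proposition 5.5.** Suppose that the learner has $n$ independent episodes, and that at each time every $k$-tuple of states has probability at least $\kappa>0$.

1. A plug-in version of Algorithm 2 attains the exploitability bounds of Theorems 5.3 and 5.4 in expectation, up to an added term $C'/\sqrt{\kappa n}$. Here $C'$ depends on $k,T,L$ and the sizes of the spaces, but not on $m$.
2. Fix the dynamics and $m$. Consider pairwise games with $k\ge\max\{m,3\}$, or $L$-smooth games with $k\ge2m-1$. For each $\varepsilon>0$, some learner has $\mathrm{Gap}(\hat\nu)\le\varepsilon$ with probability tending to $1$ as $\kappa n\to\infty$, uniformly over rewards and experts.

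See Appendix A.7 for the proof.

## 6 Conclusion

We determined how many agents must be watched to imitate an AMFCE whose signals are not recorded. In pairwise games, exact imitation needs about half as many agents as identification, and the approximation error is the square of the estimation error. With smooth population-dependent dynamics, the required number can be exponential in the horizon.

These results concern information, and we do not claim that the algorithms are computationally efficient. The sharp dependence on the number of episodes, the polynomial factors in Theorem 5.3 and the base of the exponential in Theorem 5.4 remain open.

## A Proof

### A.1 Proof of Lemma 3.2

This is the standard performance difference argument. It suffices to consider a deterministic deviation. Let $b_t$ be the action played and put $V_{T+1}=0$. The gain telescopes as
$$\sum_t\mathbb E\big[r_t(s_t,b_t,\mu_t)+V_{t+1}(s_{t+1},\mu_{t+1})-V_t(s_t,\mu_t)\big].$$
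Condition on everything before the draw of $x_t$. The deviation is then a swap function $u$, and $x_t$ still has law $\nu_t$. So term $t$ has conditional mean $\Delta_t(s_t,\mu_t,u)$. One agent does not affect the law of $\mu_t$, which gives the first inequality. The second is immediate. ∎

### A.2 Proof of Lemma 4.2

By Assumption 4.1, every $k$-tuple of states at time $t$ has positive probability. Since $x_t$ is independent of the past,
$$\Pr(a_t^1,\dots,a_t^k\mid s_t^1,\dots,s_t^k)=\mathbb E_{x\sim\nu_t}\prod_{i=1}^kx(a_t^i|s_t^i). \tag{2}$$
These are all the moments of degree $k$. Summing over actions gives the lower degrees. If $P$ does not depend on $\mu$, the probability of an episode is a product of terms (2) and entries of $\mu_0$ and $P$. ∎

### A.3 Proof of Proposition 4.4

The map $\Phi_t$ is bilinear. By independence of the signals, $\mathcal M_{t+1}(\nu)$ consists of all $\Phi_t(\mu,x)$ with $\mu\in\mathcal M_t(\nu)$ and $x$ an atom of $\nu_t$. Condition 1 and induction give
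$$\mathcal M_t(\hat\nu)\subseteq\operatorname{conv}\mathcal M_t(\nu). \tag{3}$$

Start two agents at $(s,s')$ at time $t$. The first applies $u$ at time $t$ and obeys afterwards. The second always obeys. The pair is a Markov chain whose recommendations at time $\tau$ have law $B_\tau$. With $b_\tau$ the first agent's action, put
$$W_t^u(s,s')=\mathbb E\sum_{\tau=t}^TR_\tau(s_\tau,b_\tau,s'_\tau).$$
Suppose that $s'\sim\mu$. Given the rules, the second agent is independent of the first and is distributed as the population started from $\mu$. Hence
$$\Delta_t(s,\mu,u)=\sum_{s'}\mu(s')\big[W_t^u(s,s')-W_t^{\mathrm{id}}(s,s')\big].$$
This is linear in $\mu$. By (3), the expert's $\Delta_t$ is nonpositive on $\mathcal M_t(\hat\nu)$.

Now replace $B_\tau$ by $\hat B_\tau$, one step at a time. For $\tau<T$ this changes $W_t^u$ by at most $(T-\tau+1)\beta$. At $\tau=T$ only the mean rule matters, so nothing changes. The total change is at most $T(T+3)\beta/2\le2T^2\beta$. Thus $\Delta_t$ changes by at most $4T^2\beta$. The expected return is the average of $W_0^{\mathrm{id}}$ over $\mu_0\otimes\mu_0$, which gives the last claim. ∎

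### A.4 Proof of sufficiency in Theorem 5.1

**Lemma A.1.** Let $\sigma\ne0$ be a signed measure on $\mathbb R^d$ with finite support $\Gamma$. Suppose that it annihilates all polynomials of degree at most $k$. Then $|\Gamma|\ge k+2$. If $|\Gamma|\le2k+1$, then $\Gamma$ lies on a line.

*Proof.* If $|\Gamma|\le k+1$, some product of at most $k$ affine functions is nonzero at exactly one point of $\Gamma$. This is impossible, which proves the first claim.

We prove the second by induction on $k$. The case $k=0$ is vacuous. Suppose that $\Gamma$ is not collinear. For any line $\Lambda$, choose an affine $\ell$ that vanishes on $\Lambda$ and nowhere on $\Gamma\setminus\Lambda$. The nonzero measure $\ell\sigma$ has support $\Gamma\setminus\Lambda$ and annihilates degree $k-1$. So $|\Gamma\setminus\Lambda|\ge k+1$ for every line $\Lambda$.

Take $\Lambda$ through two points of $\Gamma$. Then $|\Gamma\setminus\Lambda|\le2k-1$, so by induction $\Gamma\setminus\Lambda$ lies on a line $\Lambda'$. The sets $\Gamma\setminus\Lambda$ and $\Gamma\setminus\Lambda'$ are disjoint. Hence $|\Gamma|\ge2k+2$, a contradiction. ∎

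The difference of two members of $\mathcal N_t$ has at most $2m$ support points. If $k\ge2m-1$, it vanishes by Lemma A.1. The learner can then output the expert, as in [9]. This proves sufficiency in part 2.

**Lemma A.2.** If $k\ge m$ and $|\mathcal N_t|>1$, all members of $\mathcal N_t$ coincide outside one line.

*Proof.* Fix $\alpha\in\mathcal N_t$. By Lemma A.1, for each other member $\alpha'$ the support of $\alpha'-\alpha$ consists of at least $k+2$ points on a line. Suppose that $\alpha'$ and $\alpha''$ give different lines $\Lambda'$ and $\Lambda''$. Then $\alpha'-\alpha''$ has at least $k+1\ge2$ support points in each of $\Lambda'\setminus\Lambda''$ and $\Lambda''\setminus\Lambda'$. Its support is not collinear, contrary to Lemma A.1. ∎

Now let $k\ge\max\{m,3\}$ and $|\mathcal N_t|>1$. The restrictions of all members to $\Lambda$ share their moments through degree $3$. Their common mass and variance are positive, since otherwise the members would coincide. The output is therefore the same for every choice of member, and we may analyze it using the expert.

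Normalize the expert's restriction to $\Lambda$. Let $y$ be a coordinate on $\Lambda$ with $\mathbb Ey=0$, and write $M_j=\mathbb Ey^j$. Factor
$$g(y)=y^2-(M_3/M_2)y-M_2=(y-y_-)(y-y_+),\qquad y_-<0<y_+.$$
The mean-zero law on $\{y_-,y_+\}$ is the two-point law with moments $M_2$ and $M_3$. Since $\mathbb Eg(y)=\mathbb E[yg(y)]=0$, we have $\mathbb E[(y-y_\mp)^2(y-y_\pm)]=0$. That is,
$$y_\pm=\frac{\mathbb E[y(y-y_\mp)^2]}{\mathbb E[(y-y_\mp)^2]}.$$
Both new atoms are thus convex combinations of expert atoms. They replace at least two atoms and preserve all moments through degree $3$. Proposition 4.4 with $\beta=0$ proves sufficiency in part 1. ∎

### A.5 Proof of the upper bounds in Theorems 5.3 and 5.4

**Lemma A.3.** For each $N\ge0$ there are polynomials $p_0,\dots,p_{N+1}$ of degree at most $N$, and points $c_j$, such that for all $w\in[0,1]$,
$$p_j(w)\ge0,\qquad\sum_jp_j(w)=1,\qquad\sum_jp_j(w)(w-c_j)^2\le\frac{\pi^2}{4(N+2)^2}.$$

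*Proof.* Put $\alpha=\pi/(N+2)$. For $0\le l\le N$, let $b_l$ be proportional to $\sin((l+1)\alpha)$, with $\sum b_l^2=1$. Set $b_{-1}=b_{N+1}=0$. The identity $b_{l-1}+b_{l+1}=2b_l\cos\alpha$ gives $\sum b_lb_{l+1}=\cos\alpha$. So the even kernel $K(\theta)=|\sum_lb_le^{\mathrm il\theta}|^2$ has mean $1$, and $K(\theta)\cos\theta$ has mean $\cos\alpha$.

With $\theta_j=2j\alpha$, define
$$p_j\Big(\frac{1+\cos\theta}2\Big)=\frac{K(\theta-\theta_j)+K(\theta+\theta_j)}{2(N+2)},\qquad c_j=\frac{1+\cos\theta_j}2.$$
The fraction defining $p_j$ is an even trigonometric polynomial of degree at most $N$, so $p_j$ is a polynomial of degree at most $N$. Averaging over $N+2$ equally spaced angles is exact through degree $N+1$. This gives $\sum_jp_j=1$. Since $(\cos\theta-\cos\theta_j)^2\le2-2\cos(\theta\pm\theta_j)$, it also bounds the last sum by $(2-2\cos\alpha)/4\le\alpha^2/4$. ∎

For each $t<T$, independently draw $X_t\sim\nu_t$ and then $Y_t$ with $\Pr(Y_t=y\mid X_t)=p_y(X_t)$. The posterior mean $\hat X_t=\mathbb E[X_t\mid Y_t]$ has law $\hat\nu_t$. It minimizes the mean squared error in each coordinate, and $N+1\ge k/d$. Lemma A.3 therefore gives
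$$\mathbb E[X_t\mid\hat X_t]=\hat X_t,\qquad\mathbb E\big(X_t(a|s)-\hat X_t(a|s)\big)^2\le\zeta:=\Big(\frac{\pi SA}{2k}\Big)^2. \tag{4}$$

**Pairwise games.** Each posterior mean lies in the convex hull of the expert's atoms. By (4), each entry of $B_t-\hat B_t$ is a covariance of two coordinates of $X_t-\hat X_t$. Its absolute value is at most $\zeta$. Proposition 4.4 with $\beta=A^2\zeta$ gives $\mathrm{Gap}(\hat\nu)\le\pi^2T^2S^2A^4/k^2$.

**Smooth games.** Fix $t,s,u$. Let $F(x_0,\dots,x_{T-1})$ be the gain of an agent placed at $s$ at time $t$ who applies $u$ once, when these rules and the mean terminal rule are used. The population starts from $\mu_0$. Averaging $F$ over $x_t,\dots,x_{T-1}$ gives $\Delta_t$ at the population produced by $x_{<t}$.

The function $F$ is a signed sum of at most $2(T+1)$ expected rewards. Each is a composition of at most $T+1$ maps, which update the population and the agent's law or evaluate a reward. The first two derivatives of these maps are bounded by some $C_0(S,A,L)$. The terminal reward enters through a fixed average, so $|\mathcal A_T|$ plays no role. By the chain rule, the norms $D_j$ and $H_j$ of the first and second derivatives after $j$ maps satisfy
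$$D_{j+1}\le C_0(D_j+1),\qquad H_{j+1}\le C_0\big(H_j+(D_j+1)^2\big).$$
Hence $\|\nabla^2F\|\le C_1^T$ for some $C_1(S,A,L)$. Taylor's formula gives
$$F(\hat X)\le F(X)-\langle\nabla F(\hat X),X-\hat X\rangle+\tfrac12C_1^T|X-\hat X|^2.$$

Take expectations given $\hat X_{<t}$, using independence across time. The left side becomes the learner's gain $\hat\Delta_t(s,\hat\mu_t,u)$. The first term on the right becomes an average of expert gains at reachable populations, so it is nonpositive. The linear term vanishes because $\mathbb E[X\mid\hat X]=\hat X$. The last term does not depend on $s$ or $u$. By (4),
$$\mathbb E\max_{s,u}\hat\Delta_t(s,\hat\mu_t,u)\le\tfrac12C_1^T\,TSA\,\zeta.$$
Summing over $t$ gives $\Psi(\hat\nu)\le C^T/k^2$, and Lemma 3.2 finishes the proof. ∎

### A.6 Proof of the lower bounds

Each construction has a few instances with the same dynamics and episode law. The learner's output has the same distribution in all of them. Write $\mathcal E^j$ for exploitability under reward $r^j$. If every profile satisfies $\sum_jw_j\mathcal E^j\ge c$, with weights $w_j\ge0$, then the instances force exploitability $c/\sum_jw_j$.

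In each game, both experts recommend only *default* actions at time $1$. Let $r^\circ$ pay $1$ for a default action at that time and $0$ otherwise. Both experts are AMFCEs for $r^\circ$. For any profile, $\mathcal E^\circ$ equals the probability that it recommends a non-default action. Rewards that are not specified are zero.

#### Polygon: Theorem 5.3(2) and necessity in Theorem 5.1(1)

For $m\ge3$ use Example 4.3. For $m=2$ use the same dynamics with these changes:

- Expert $\nu^0$ puts mass $1/3$ on $(1,1)$ and $2/3$ on $(-\frac12,-\frac12)$. Expert $\nu^1$ is its reflection through the origin.
- The two non-default actions $i=1,2$ pay $-v_i-\frac12$ under $r^0$, and $v_i-\frac12$ under $r^1$.

In all cases $\nu^e$ is an AMFCE for $r^e$. The experts share their moments of degree below $\max\{m,3\}$, and both have $\mathbb Ev_i=0$ and $\mathbb Ev_i^2=\frac12$.

*These rewards penalize large $|v|$.* Let $H^e(v)\ge0$ be the best terminal payoff under $r^e$. Put $\varrho=\cos(\pi/m)/\cos(\pi/2m)$ for $m\ge3$, and $\varrho=1/\sqrt2$ for $m=2$. Then
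$$H^0(v)+H^1(v)\ge(|v|-\varrho)_+/\sqrt2.$$
For $m\ge3$ this holds because some $n_j$ is within angle $\pi/2m$ of $v$. For $m=2$ it follows from $\|v\|_\infty\ge|v|/\sqrt2$. Since $|v|+\varrho\le2\sqrt2$, we get $|v|^2-\varrho^2\le4(H^0+H^1)$.

Under any profile and reward $r^e$, a deviator can earn $\mathbb EH^e$, while an obedient agent earns at most $2\mathcal E^\circ$. Thus
$$\mathbb E|v|^2-\varrho^2\le4\mathcal E^0+4\mathcal E^1+16\mathcal E^\circ. \tag{5}$$

*Two more rewards penalize small $|v|$.* For $\sigma=\pm1$, let $r^{[\sigma]}$ pay $a(v_i+\sigma/2)$ in the terminal state $(i,a)$. At time $0$ and state $i$, the swap that reverses recommendation $a$ gains
$$-\mathbb E[(a+v_i)(v_i+\sigma/2)].$$
For either expert this equals $-(1+a\sigma)/2\le0$, so both are AMFCEs. For an arbitrary profile, take $a=-\sigma$. The gain is $\frac12-\mathbb Ev_i^2+\frac\sigma2\mathbb Ev_i$. Averaging over $i$ and summing over $\sigma$ gives
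$$1-\mathbb E|v|^2\le\mathcal E^{[1]}+\mathcal E^{[-1]}. \tag{6}$$

Add (5) and (6). The weights on the right sum to $26$, and the left side is $1-\varrho^2$. This equals $2/m^2$ when $m=2$. For $m\ge3$ it is at least
$$\cos^2\frac{\pi}{2m}-\cos^2\frac\pi m=\sin\frac{3\pi}{2m}\sin\frac{\pi}{2m}\ge\frac3{m^2}.$$
Dividing all rewards by $3$ makes them pairwise. The instances then force exploitability $1/(39m^2)$ for every $k<\max\{m,3\}$.

To obtain Theorem 5.3(2), use the construction with $2$ signals if $k\le2$, and with $k+1\le m$ signals otherwise. Positive exploitability excludes an AMFCE by Lemma 3.2, so necessity in Theorem 5.1(1) follows. ∎

#### Parity: necessity in Theorem 5.1(2), and Proposition 5.2

**Lemma A.4.** Let $J$ be a sum of $N$ independent uniform variables on $\{0,\dots,D-1\}$. Then $J\bmod D$ is uniform. Moreover, $\mathbb E[p(J)\mid J\bmod D]=\mathbb Ep(J)$ for every polynomial $p$ of degree below $N$.

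*Proof.* Given all summands but one, $J\bmod D$ is uniform. Each monomial in the expansion of $p(J)$ omits a summand, so it is independent of $J\bmod D$. ∎

Let $T=1$, with one initial state. Agents choose $a\in\{0,1\}$ and move to state $a$. Write $v=\mu_1(1)$. For odd $N\ge3$, let $J\sim\mathrm{Bin}(N,\frac12)$. Expert $\nu^e$ draws $v=J/N$ conditional on $J\equiv e\pmod2$. Each expert has $(N+1)/2$ signals. By Lemmas A.4 and 4.2, their episode laws agree for $k<N$.

*Theorem 5.1(2).* Take $N=2m-1$. The terminal actions are the default and $b=0,\dots,N$. Under $r^e$, each action $b\not\equiv e\pmod 2$ pays $N^{-2}-(v-b/N)^2$. These payoffs are nonpositive at the atoms of $\nu^e$, so $\nu^e$ is an AMFCE.

For every $v\in[0,1]$, the integer $b$ nearest to $Nv$ pays at least $3/(4N^2)$ under one of the two rewards. An obedient agent earns at most $\mathcal E^\circ$ under each. So every profile has $\mathcal E^0+\mathcal E^1+2\mathcal E^\circ\ge3/(4N^2)$. Exact imitation is impossible for $k\le2m-2$.

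*Proposition 5.2.* Take $N=k+1$, so the experts have at most $m$ signals. Use one non-default action, which pays $v-k/N$ under $r^0$ and $1/N-v$ under $r^1$. These games are pairwise, and $\nu^e$ is an AMFCE for $r^e$.

Suppose that $\hat\nu$ has the common episode law and is an AMFCE for both rewards. It recommends the default, so $w=Nv$ lies in $[1,k]$ at each of its atoms. Consider the degree-$k$ polynomial
$$p(w)=w(k-w)\prod_{j=1}^{k/2-1}(w-2j)^2.$$
It is nonnegative on $[0,k]$ and has mean zero under $\nu^0$, hence under $\hat\nu$. So $w$ is an even integer at every atom of $\hat\nu_0$. The same argument with $p(N-w)$ and $\nu^1$ shows that $w$ is odd, a contradiction. ∎

#### Amplifier: Theorem 5.4(2)

Agents will bet on one coordinate of a future planar quantity. Each expert makes one coordinate a fair bet, and the data do not reveal which. No profile can make both fair.

*The game.* Put $N=k+1$, $\eta=\min\{N^{-2},2^{-T}\}$ and
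$$f(v,y)=\exp(3\pi\mathrm iNv/2)\,\big(1+\mathrm i\cos(3\pi Ny)\big).$$
Fix a smooth $h:\mathbb R\to[-1,1]$ with $h(w)=2w$ for $|w|\le1/4$.

- At time $0$ there is one state. The agent chooses $a_0\in\{0,1\}$ and moves to $a_0$.
- At time $1$ it chooses $a_1\in\{0,1\}$ and a bet $g\in\{-1,0,1\}$. Actions with $g=0$ are the defaults. It moves to $(a_0,a_1,c)$, where $c=\pm1$ is a private coin with mean $g$.
- From time $2$ on there is one action. Let $v$ and $y$ be the means of $a_0$ and $a_1$ under $\mu_2$. The state at time $3$ is $(\xi_1,\xi_2,c)$, where $\xi_1,\xi_2=\pm1$ are fresh independent coins with means $\eta\operatorname{Re}f(v,y)$ and $\eta\operatorname{Im}f(v,y)$.
- Each later transition keeps $c$ and independently redraws each $\xi_j$. Its new mean is $h$ applied to the current population mean of $\xi_j$.

At time $T$, reward $r^0$ pays $c\xi_2$ and reward $r^1$ pays $c\xi_1$.

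The first two derivatives of $f$ are $O(N^2)$ and $\eta\le N^{-2}$. So the game is $L$-smooth for an absolute $L$. Put $\lambda=2^{T-3}\eta\le1/8$. Since $|f|\le\sqrt2$, the population means stay in the linear range of $h$ under every profile. Given the rules, a bet $g$ therefore earns $\lambda g\operatorname{Im}f$ under $r^0$ and $\lambda g\operatorname{Re}f$ under $r^1$.

*The experts.* Let $J,J'$ be independent variables as in Lemma A.4, with $D=4$. At time $0$, expert $\nu^e$ uses $v=J/(3N)$ conditional on $J\equiv e\pmod2$. At time $1$, both experts recommend $g=0$, and recommend $a_1=1$ with probability $y=J'/(3N)$ in each state. They have at most $3k+4$ signals. Histories with $v,y\in(0,1)$ verify Assumption 4.1. Under either expert,
$$f=\mathrm i^J\big(1+\mathrm i(-1)^{J'}\big).$$
For even $J$, $\operatorname{Im}f=\pm(-1)^{J'}$. For odd $J$, $\operatorname{Re}f=\pm(-1)^{J'}$. In both cases the sign depends only on $J$.

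Lemma A.4 gives $\mathbb E[y(-1)^{J'}]=\mathbb E[(1-y)(-1)^{J'}]=0$. So under $\nu^e$ and $r^e$, every swap at time $1$ has zero gain. The continuation value $V_1$ is zero, so the same holds at time $0$. Hence $\nu^e$ is an AMFCE for $r^e$.

*The episode laws agree.* Condition on $J\bmod4$ and $J'\bmod4$. This fixes $f$. The $\xi$-variables are then independent of the recorded actions and the coins $c$, and their law depends only on $f$.

Given $J$ and $J'$, the probability of the recorded actions is a polynomial in $J$ times a polynomial in $J'$, each of degree at most $k<N$. By Lemma A.4, the conditional law of the actions does not depend on the residues. The coins $c$ are fair and independent. Finally, $f$ is uniform on $\{\pm1\pm\mathrm i\}$ under both experts. The episode laws are therefore equal.

*Every profile is exploitable.* Under any profile, $v=\mu_1(1)$ is known when the bet is placed. For some real $\gamma(v)$,
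$$\bar f:=\mathbb E[f\mid v]=\exp(3\pi\mathrm iNv/2)\,\big(1+\mathrm i\gamma(v)\big).$$
Thus $|\operatorname{Re}\bar f|+|\operatorname{Im}\bar f|\ge|\bar f|\ge1$. By betting on the appropriate sign, a deviator earns $\lambda\mathbb E|\operatorname{Im}\bar f|$ under $r^0$ and $\lambda\mathbb E|\operatorname{Re}\bar f|$ under $r^1$. An obedient agent earns at most $\sqrt2\lambda\mathcal E^\circ\le\mathcal E^\circ/2$ under each. Hence
$$\mathcal E^0+\mathcal E^1+\mathcal E^\circ\ge\lambda=\frac18\min\Big\{1,\frac{2^T}{(k+1)^2}\Big\}.$$
The weights sum to $3$, which gives the stated bound. ∎

### A.7 Proof of Proposition 5.5

Estimate (2) by conditional frequencies, using $0$ for unseen tuples. If a tuple is seen $n'$ times, the conditional expected error is at most $(n'+1)^{-1/2}$. Since $n'$ is binomial, $\mathbb E(n'+1)^{-1}\le1/(\kappa n)$. So the largest moment error $\delta_n$ satisfies $\mathbb E\delta_n=O((\kappa n)^{-1/2})$. Here and in part 1, constants depend only on $k,T,L$ and the sizes of the spaces.

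*Part 1.* Choose a profile whose moments are closest to the estimates in maximum norm. One exists by compactness and Carathéodory's theorem, and its moments are within $2\delta_n$ of the expert's. Run Algorithm 2 on it.

The quantities $w_y$ and $w_y\hat x_y$ are linear in the moments, so they change by $O(\delta_n)$. Coupling equal labels $y$ shows that each output law moves by $O(\delta_n)$ in Wasserstein-1 distance. The functions $F$ of Appendix A.5 are uniformly Lipschitz, and pairwise games are $1$-smooth. So $\Psi$ changes by $O(\delta_n)$. Both upper bounds control $\Psi$, and Lemma 3.2 gives the claim.

*Part 2.* Call $(r,\nu)$ *$\delta$-consistent* with a vector $M$ if $r$ is in the reward class and $\nu$ is an $m$-signal AMFCE for $r$ with moments within $\delta$ of $M$. It suffices to find $\delta>0$ such that, for every $M$, one profile has gap at most $\varepsilon$ for all $\delta$-consistent pairs. The learner then succeeds whenever $\delta_n\le\delta$.

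Suppose that no such $\delta$ exists, and let $M_j$ be a counterexample for $\delta=1/j$. The moment vectors of $m$-signal profiles form a compact set. Along a subsequence, $M_j$ converges to a member $M$ of this set. Let $\hat\nu$ be the output of the exact learner of Appendix A.4 on $M$. For each $j$ there is a pair $(r_j,\nu^{(j)})$, $1/j$-consistent with $M_j$, such that $\hat\nu$ has gap above $\varepsilon$ under $r_j$.

Pass to a further subsequence along which $r_j\to r$ uniformly, by the Arzelà–Ascoli theorem, and the atoms and weights of $\nu^{(j)}$ converge. The limit profile $\nu$ has moments $M$. Every population reachable under $\nu$ is a limit of populations reachable under $\nu^{(j)}$. By continuity, $\nu$ is an AMFCE for $r$. Also, $r$ is pairwise if the $r_j$ are.

The argument of Appendix A.4 uses only the moments, so $\hat\nu$ has gap zero under $r$. For fixed $\hat\nu$ the gap is continuous in the reward, which is a contradiction. ∎
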